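# Which Convex Functions Are Suitable for Re-weighted Least Squares? A Characterization by the Roundness of Sections

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which convex functions can be minimized over an affine subspace with few weighted least squares solves. Zhou and Cheng asked for such a characterization at the end of their study of penalized $l_p$ problems. Call the set where a convex function lies below an affine function a *section*, and let $D$ be the largest Banach–Mazur distance from a Euclidean ball to a section that is not too thin. We prove that $O(D\log(1/\epsilon))$ solves reach relative accuracy $\epsilon$, and that every deterministic procedure needs $\Omega(\sqrt D)$ solves, however it chooses its weights. The bounds hold for each individual function and do not involve the dimension. They require no smoothness, strong convexity, separability or symmetry, and depend otherwise only on a growth constant. Neither exponent can be improved. In particular, a class of functions admits a procedure with $\mathrm{polylog}(1/\epsilon)$ solves if and only if its $\epsilon$-thick sections are within a factor $\mathrm{polylog}(1/\epsilon)$ of ellipsoids.

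**Keywords:** Banach–Mazur distance, convex function, iterative re-weighted least squares, linear convergence, martingale, oracle complexity, projective scaling

## 1. Introduction

### 1.1 Least Squares Solves Are the Unit of Work

Many learning problems have the form
$$\min_{x\in M}F(x),\tag{1}$$
where the convex function $F$ describes the model and the affine subspace $M\subset\mathbb R^n$ holds the data. The penalized $l_p$ problem of Zhou and Cheng is the case $F(r,w)=\frac1p\|r\|_p^p+\lambda f(w)$ and $M=\{(y-Aw,w)\}$. Minimizing a penalization subject to $Aw=y$ is another case.

Re-weighting methods use the data through one operation, which we call a *solve*. Given a positive definite weight $Q$ and a center $c$, it returns
$$\arg\min_{x\in M}\,(x-c)^TQ(x-c).\tag{2}$$
An iteration of the generic iterative procedure (GIP) of Zhou and Cheng is one solve with a block diagonal weight. An iteration of classical iterative re-weighted least squares (IRLS), or a Newton step on $M$, is also one solve.

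### 1.2 Why a Characterization

Zhou and Cheng sought one procedure for all convex penalizations, and they closed by asking which function classes are suitable for re-weighted least squares. Convergence alone does not separate the classes, because $n$ solves determine $M$. We therefore ask how many solves a given $F$ requires.

Let $N(F,\epsilon)$ be the number of solves that the best deterministic procedure needs for relative accuracy $\epsilon$ on the worst $M$. Let $D(F,\epsilon)$ be the largest distance from a ball of a set $\{F\le\ell\}$, where $\ell$ is affine and cuts from the epigraph a cap whose depth is at least $\epsilon$ times its height. Section 3.1 gives the exact definitions. Our main result is
$$c_0\sqrt{D(F,2\kappa\epsilon)}\;\le\;N(F,\epsilon)\;\le\;C\,D(F,\epsilon/4)\,\log\frac{2\kappa}{\epsilon}.\tag{3}$$
Here $c_0$ and $C$ are absolute constants. The growth constant $\kappa$ is at most $3$ for every norm, and at most $9$ for the $l_p+l_q$ objectives with $p,q\in[1,2]$.

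### 1.3 Proposed Approach, Main Steps

Both bounds rest on *witnesses*. A witness is a point together with an affine minorant of $F$, which show that the answers received so far leave the optimal value undecided.

For the upper bound, we show that if no procedure eliminates all witnesses quickly, then there is a long martingale of witnesses whose increments are large under every weight. At any moment, the current witness selects a section. After a rescaling that makes this section round, the whole future of the martingale is bounded in mean. This forces geometric decay and limits the length of the martingale. The rescaling plays the role that projective scaling plays for linear programs, but no barrier function is needed.

For the lower bound, an adversary answers the solves while keeping one witness consistent with the answers. It moves the witness toward the points where a section touches its best inner and outer ellipsoids. These points supply a useful move for every weight.

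### 1.4 Summary of Contributions and Organization

- We prove a linear convergence rate governed only by the shape of the sections (Theorem 1).
- We prove a lower bound for every individual function, valid for arbitrary adaptive weights (Theorem 2).
- We deduce a characterization of the suitable function classes (Corollary 1), and show that both exponents in Equation (3) are attained (Theorem 3).

These results count solves. We do not bound the computation between solves, and the lower bound concerns deterministic procedures.

Section 2 reviews related work. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 gives applications, and Section 6 discusses open questions.

## 2. Related Work

We review three topics: analyses of particular re-weighting rules, general upper bounds, and oracle lower bounds. We then list the tools that we borrow.

Bissantz et al. (2009) and Zhou and Cheng prove convergence of quadratic majorization for smoothed objectives. Linear rates under null space conditions are known for basis pursuit (Daubechies et al., 2010; Kümmerle et al., 2021) and for the nuclear norm (Kümmerle et al., 2026). Bounds valid for all data have been obtained one family at a time. About $n^{1/3}$ solves give constant accuracy for $l_1$ and $l_\infty$ (Christiano et al., 2011; Ene and Vladu, 2019). About $n^{(p-2)/(3p-2)}$ solves per digit suffice for $l_p$ with $p\ge2$ (Adil et al., 2019; Ene et al., 2025). Manoj and Patel (2026) treat group norms.

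The general linear rates known to us assume analytic structure, such as a bounded condition number (Nesterov, 1983), a self-concordant barrier (Nesterov and Nemirovskii, 1994), or a stable Hessian (Karimireddy et al., 2018). A barrier always exists, but the general bound on its parameter grows with the dimension. Stone and Tovey (1991) interpret the projective method of Karmarkar (1984) as IRLS. For a norm at distance $d$ from a Euclidean norm, smoothing gives $O(d/\epsilon)$ solves (Nesterov, 2005). The new content of Theorem 1 is that round sections alone give a logarithmic dependence on $\epsilon$.

Bubeck et al. (2018) bound barrier parameters for $l_p$ from below, which limits interior point methods only. Resisting oracles go back to Nemirovski and Yudin (1983). Sharp bounds for matrix–vector oracles are known for matrix games (Kornowski and Shamir, 2025; Karmarkar et al., 2026) and linear systems (Dereziński et al., 2026). In those models the algorithm cannot change the geometry of a query, as it can in Equation (2).

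Sections and their normalization by ellipsoids come from Monge–Ampère theory (Caffarelli, 1990). Lemma 3 is a form of the hypercircle argument of Prager and Synge (1947). Ranking states by the depth of a tree follows Littlestone (1988). Passing between martingales, convexity and algorithms follows Pisier (1975) and Srebro et al. (2011). Lemma 5 contains a variant of the weak-type square function inequality of Burkholder (1966). Lemma 7 is a contact point decomposition of the kind due to Ader (1938) and John (1948); see also Grundbacher and Kobos (2024). We prove the versions that we need.

## 3. Theoretical Derivations of a Generic Procedure

We first fix the model. We then introduce witnesses, construct the procedure, and prove its convergence rate.

### 3.1 Notations and Preliminary

Throughout, $n\ge2$ and $F:\mathbb R^n\to[0,\infty)$ is convex and coercive, with $\min F=0$. Its *growth constant* is the least $\kappa\ge1$ such that
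$$F(2x-x')\le\kappa\max\{F(x),F(x')\}\quad\text{for all }x,x'.\tag{4}$$
We assume that $\kappa$ is finite. If $F$ is even and $F(sx)\le s^pF(x)$ for $s\ge1$, then $\kappa\le3^p$.

**Table 1: Summary of notations.**

| Notation | Meaning |
|---|---|
| $\lVert x\rVert$, $\lVert x\rVert_Q$ | Euclidean norm, and $(x^TQx)^{1/2}$ |
| $b$, $L$ | known starting point and unknown linear subspace, $M=b+L$ |
| $U$, $V$ | the parts of $L$ and $L^\perp$ revealed so far |
| $\ell$, $\phi$ | an affine function and its slope |
| $g$ | the gap $\langle\phi,b-x\rangle$ |
| $d(S)$ | distortion of a convex body $S$ |

**Definition 1** A *procedure* knows $F$, $\epsilon$ and a point $b\in M$. It chooses each pair $(Q,c)$ in Equation (2) deterministically from the earlier answers. It must output $\hat x\in M$ with
$$F(\hat x)-\min_MF\le\epsilon F(b).$$
$N(F,\epsilon)$ is the least number of solves with which some procedure does this for all $b$ and $M$.

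If a solve returns $x$, then $x-b\in L$ and $Q(c-x)\in L^\perp$. We add the first vector to a subspace $U$ and the second to a subspace $V$. These two conditions characterize the answer. Hence every $L$ with $U\subset L\subset V^\perp$ would have produced the same answers.

**Definition 2** The *distortion* $d(S)$ of a convex body $S$ is the least $d$ such that
$$z+\mathcal E\subset S\subset z'+d\,\mathcal E$$
for some points $z,z'$ and some ellipsoid $\mathcal E$ centered at the origin.

A *section* of $F$ is a bounded set $S=\{F\le\ell\}$, where $\ell$ is affine and the *depth* $h=\max(\ell-F)$ is positive. It is *$\epsilon$-thick* if $h\ge\epsilon\max_SF$. For $0<\epsilon\le1$, put
$$D(F,\epsilon)=\sup\{d(S):S\text{ is an }\epsilon\text{-thick section of }F\}.$$

The level sets $\{F\le t\}$ with $t>0$ are $1$-thick sections. By John's theorem, $1\le D(F,\epsilon)\le n$.

For finitely supported random vectors $\xi$ and $\zeta$, define
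$$\tau(\xi,\zeta)=\inf_{Q\succ0}\big(\mathbb E\|\xi\|_Q^2\;\mathbb E\|\zeta\|_{Q^{-1}}^2\big)^{1/2}.$$
The next lemma is the variational formula for fidelity (Alberti, 1983).

**Lemma 1** Let $\xi$ take the values $\xi_i$ with probabilities $p_i$, and let $\zeta$ take the values $\zeta_j$ with probabilities $q_j$. Put $\Sigma=\mathbb E\xi\xi^T$ and $T=\mathbb E\zeta\zeta^T$. Then $\tau(\xi,\zeta)$ is the trace norm of $\Sigma^{1/2}T^{1/2}$, and also of the matrix $(\sqrt{p_iq_j}\langle\xi_i,\zeta_j\rangle)_{ij}$. In particular, $\tau$ is a seminorm in each argument, is continuous in $(\Sigma,T)$, and equals $\operatorname{tr}\Sigma$ when $\Sigma=T$.

Proof: The two matrices have the same nonzero singular values. The Cauchy–Schwarz inequality for $(\Sigma^{1/2}Q^{1/2})(Q^{-1/2}T^{1/2})$ shows that $\tau$ is at least the trace norm. If $\Sigma$ and $T$ are invertible, the positive definite solution of $Q\Sigma Q=T$ gives equality. In general, add $\delta I$ to both matrices and let $\delta\to0$. ■

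### 3.2 Witnesses

Fix $0<\epsilon\le1$ and $b$. If $F(b)=0$ there is nothing to do, so we scale $F$ to have $F(b)=1$.

A *witness* is a pair $a=(x,\ell)$ of a point and an affine function such that
$$\ell\le(1-\epsilon/2)F,\qquad \ell(b)\ge F(x)+\epsilon/2.\tag{5}$$
The set $Z$ of witnesses is convex. It is also bounded: we have $0\le F(x)\le\ell(b)\le1$, and then $\ell\le F$ near $b$ bounds the slope $\phi$ of $\ell$.

The *gap* of a witness is $g(a)=\ell(b)-\ell(x)=\langle\phi,b-x\rangle$. Since $\ell(x)\le F(x)$ and $g(a)=\ell(2b-x)-\ell(b)$, Equations (4) and (5) give
$$\epsilon/2\le g(a)\le\kappa.\tag{6}$$

A witness is *alive* if $x-b\perp V$ and $\phi\perp U$. The alive witnesses form a convex set, which shrinks as solves are made.

**Lemma 2** If no witness is alive, then any minimizer $\hat x$ of $F$ on $b+U$ is a valid output.

Proof: Choose a subgradient $\phi_0$ of $F$ at $\hat x$ with $\phi_0\perp U$, and put
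$$\ell=(1-\epsilon/2)\big(F(\hat x)+\langle\phi_0,\cdot-\hat x\rangle\big).$$
Then $\ell\le(1-\epsilon/2)F$ and $\ell(b)\ge F(\hat x)-\epsilon/2$. If some $x\in M$ had $F(x)\le F(\hat x)-\epsilon$, then $(x,\ell)$ would be an alive witness. ■

**Lemma 3** Given $x_0$, $\phi_0$ and $Q\succ0$, make two solves with weight $Q$ and centers $x_0$ and $b+Q^{-1}\phi_0$. Afterwards, every alive witness satisfies
$$g(a)\le\|x-x_0\|_Q\,\|\phi-\phi_0\|_{Q^{-1}}.$$

Proof: Change coordinates so that $Q=I$. Write the two answers as $x_1$ and $b+u$, and put $\phi_1=\phi_0-u$. Then $x_1-b$ and $u$ lie in $U$, while $x_0-x_1$ and $\phi_1$ lie in $V$.

For an alive witness we have $x-x_1\perp V$ and $\phi-\phi_1\perp U$. Therefore
$$g(a)=\langle\phi,x_1-x\rangle=\langle\phi-\phi_1,x_1-x\rangle.$$
By the Pythagorean theorem, $\|x-x_1\|\le\|x-x_0\|$ and $\|\phi-\phi_1\|\le\|\phi-\phi_0\|$. ■

### 3.3 Splits and the Procedure

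Put $\gamma=2^{-16}$.

**Definition 3** A *split* of a witness $a=(x,\ell)$ at *scale* $\rho$ is a finitely supported random witness $a'=(x',\ell')$ with mean $a$ such that:

- (S1) $\mathbb P\{g(a')\le\rho\}\ge1/2$.
- (S2) For every $Q\succ0$, $\ \mathbb P\{\|x'-x\|_Q^2+\|\phi'-\phi\|_{Q^{-1}}^2\ge\gamma\rho\}\ge\gamma$.

**Lemma 4** Let $\mathcal A\subset Z$ be nonempty. Then at least one of the following holds.

1. There are two solves after which no member of $\mathcal A$ is alive, whatever the answers are.
2. Some point of $\operatorname{conv}\mathcal A$ has a split supported in $\mathcal A$.

Proof: Define
$$\rho=\inf_{x_0,\phi_0,Q}\ \sup_{a\in\mathcal A}\ \big(\|x-x_0\|_Q^2+\|\phi-\phi_0\|_{Q^{-1}}^2\big).\tag{7}$$
If $\rho<2\inf_{\mathcal A}g$, then Lemma 3 gives the first alternative. Otherwise $\rho>0$, and some $a^*\in\mathcal A$ has $g(a^*)\le\rho$. We construct a split in two steps.

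Step 1: Put $w=Qx_0$. The expression in Equation (7) becomes
$$x^TQx-2\langle w,x\rangle+w^TQ^{-1}w+\|\phi-\phi_0\|^2_{Q^{-1}},$$
which is jointly convex in $(w,\phi_0,Q)$. Its integral is affine and continuous on the compact convex set of probability measures on the closure of $\mathcal A$. By the minimax theorem (Sion, 1958), we may exchange the infimum with the supremum over these measures.

For a fixed measure, the best $x_0$ and $\phi_0$ are the means. The infimum over $Q$ is then twice the value of $\tau$ for the centered variables. By the continuity in Lemma 1, some finitely supported measure $\mu$ on $\mathcal A$ has $\tau\ge\rho/4$.

Step 2: Let $a'$ have law $\frac12\mu+\frac12\delta_{a^*}$ and mean $a$. Then (S1) holds. Put $\xi=x'-x$ and $\zeta=\phi'-\phi$. Their covariance matrices dominate half of those under $\mu$, so $\tau(\xi,\zeta)\ge\rho/8$.

Choose $(x_0,\phi_0,Q_0)$ for which the supremum in Equation (7) is at most $2\rho$. The mean $a$ obeys the same bound. Hence $\|\xi\|^2_{Q_0}\le8\rho$ and $\|\zeta\|^2_{Q_0^{-1}}\le8\rho$ always.

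Suppose that (S2) fails for some $Q$. Then the event $B=\{\|\xi\|_Q^2+\|\zeta\|_{Q^{-1}}^2<\gamma\rho\}$ has probability above $1-\gamma$. By Lemma 1,
$$\frac\rho8\le\tau(\xi1_B,\zeta1_B)+\tau(\xi1_{B^c},\zeta)+\tau(\xi1_B,\zeta1_{B^c})\le\frac{\gamma\rho}2+16\sqrt\gamma\,\rho.$$
Here the first term is bounded using $Q$, and the other two using $Q_0$. The inequality is false for $\gamma=2^{-16}$. ■

Let $Z_0=Z$, and let $Z_{j+1}$ be the set of witnesses that have a split supported in $Z_j$. These sets depend on $F$, $b$ and $\epsilon$, but not on $L$.

**Algorithm 1** A Generic Procedure for Equation (1)

> **Input:** $F$, $b$, $\epsilon$, and an integer $k$ with $Z_k=\emptyset$.
>
> **Initialize** $U=V=\{0\}$.
>
> **For** $j=k-1,\dots,0$: let $\mathcal A$ be the set of alive members of $Z_j$. If $\mathcal A\ne\emptyset$, make the two solves of Lemma 4 and update $U$ and $V$.
>
> **Output** a minimizer of $F$ on $b+U$.

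At the start of round $j$, no member of $Z_{j+1}$ is alive. All points of $\operatorname{conv}\mathcal A$ are alive, so the second alternative of Lemma 4 is impossible. The two solves therefore exist, and they leave no member of $Z_j$ alive. By Lemma 2, Algorithm 1 is correct, and it uses at most $2k$ solves. It remains to show that $Z_k$ is empty for a small $k$.

### 3.4 Rescaling by a Section

Suppose that $Z_k\neq\emptyset$. Splitting repeatedly, we obtain a martingale of witnesses $a_t=(x_t,\ell_t)$, $0\le t\le k$, on a finite probability space. Let $\mathcal H_t$ be the history up to time $t$. Let $\rho_t$ be the scale of the split of $a_t$, which is determined by $\mathcal H_t$. By (S1) and Equation (6), $\rho_t\ge\epsilon/2$. Put
$$R_t=\rho_t+\dots+\rho_{k-1},\qquad D=D(F,\epsilon/4).$$
The following lemma says that the present gap controls all future scales together.

**Lemma 5** There is an absolute constant $C_1\ge1$ such that, for every $t<k$,
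$$\mathbb P\{R_t\le C_1D\,g(a_t)\mid\mathcal H_t\}\ge7/8.$$

Proof: All expectations are conditional on $\mathcal H_t$. Write $g=g(a_t)$. We find a thick section, use it to bound the future of the martingale, and then compare this bound with (S2).

Step 1: Put $G=F-\ell_t$ and $S=\{G\le2g\}$. By Equation (5), $G\ge(\epsilon/2)F\ge0$. So $S$ is bounded, and $\max_SF\le4g/\epsilon$. Equation (5) and the martingale property also give
$$G(x_t)\le g,\qquad \mathbb E\,G(x_k)\le\mathbb E\,\ell_k(b)-\ell_t(x_t)=g.\tag{8}$$
Thus the section $S=\{F\le\ell_t+2g\}$ has depth at least $g$, and it is $(\epsilon/4)$-thick. Choose $Q$ such that $S$ contains a unit $Q$-ball, centered at some $z$, and has $Q$-diameter at most $2D$.

Step 2: For any $x$, put $\beta=g/(g+G(x))$. By convexity, $x_t+\beta(x-x_t)\in S$. Hence $\|x-x_t\|_Q\le2D(1+G(x)/g)$, and Equation (8) gives
$$\mathbb E\|x_k-x_t\|_Q\le4D.$$
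On $S$ we have $\ell_k-\ell_t\le G\le2g$. Maximizing over the unit ball at $z$ gives
$$(\ell_k-\ell_t)(z)+\|\phi_k-\phi_t\|_{Q^{-1}}\le2g.$$
The first term has mean zero, so $\mathbb E\|\phi_k-\phi_t\|_{Q^{-1}}\le2g$.

Multiply $Q$ by a scalar so that both bounds become $\sqrt{8Dg}$. For $s\ge t$, let
$$W_s=\big(Q^{1/2}(x_s-x_t),\;Q^{-1/2}(\phi_s-\phi_t)\big).$$
This is a martingale in a Euclidean space, with $W_t=0$ and $\mathbb E\|W_k\|\le m:=6\sqrt{Dg}$.

Step 3: Put $\lambda=200m/\gamma$ and $\psi(w)=(\lambda^2+\|w\|^2)^{1/2}$. The function $\psi$ is convex, and its Hessian is at least $I/(12\lambda)$ on the ball of radius $2\lambda$. So for $\|w\|\le\lambda$,
$$\psi(w+\Delta)-\psi(w)-\langle\nabla\psi(w),\Delta\rangle\ge\frac{\min\{\|\Delta\|^2,\lambda^2\}}{24\lambda}.$$
For $\|\Delta\|>\lambda$, this uses the fact that the left side is nondecreasing along rays. Define
$$\Theta=\sum_{s=t}^{k-1}1\{\|W_s\|\le\lambda\}\,\min\{\gamma\rho_s,\lambda^2\}.$$
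Summing along the martingale and using (S2), we get
$$m\ge\mathbb E\,\psi(W_k)-\psi(0)\ge\frac{\gamma}{24\lambda}\,\mathbb E\,\Theta.$$
By Markov's inequality, $\mathbb P\{\Theta\ge\lambda^2\}\le24/200$. By Doob's maximal inequality, $\mathbb P\{\max_s\|W_s\|>\lambda\}\le1/200$.

Outside these two events, every indicator in $\Theta$ equals $1$ and no term is truncated. Then $\gamma R_t=\Theta<\lambda^2$, which is the claim with $C_1=1200^2/\gamma^3$. ■

### 3.5 Convergence Rate

**Theorem 1** There is an absolute constant $C$ such that, for every $F$ and $0<\epsilon\le1$,
$$N(F,\epsilon)\le C\,D(F,\epsilon/4)\log(2\kappa/\epsilon).$$

Proof: Suppose that $Z_{2j}\ne\emptyset$ with $j\ge1$, and take the martingale above with $k=2j$. Call a time $t<j$ *good* if $R_{t+1}\le C_1D\rho_t$.

By (S1), $g(a_{t+1})\le\rho_t$ with probability at least $1/2$. Applying Lemma 5 at time $t+1$ shows that each $t$ is good with probability at least $7/16$. So at least $j/4$ times are good with probability at least $1/4$. Lemma 5 at time $0$ and Equation (6) give $R_0\le C_1D\kappa$ with probability at least $7/8$. Fix a path on which both events hold.

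The sequence $R_t$ is decreasing, and at a good time $R_t\ge(1+\frac1{C_1D})R_{t+1}$. Also $R_j\ge j\epsilon/2$. Hence
$$\Big(1+\frac1{C_1D}\Big)^{j/4}\,\frac{j\epsilon}2\le C_1D\kappa.$$
If $j\ge C_1D$, this gives $j\le8C_1D\log(2\kappa/\epsilon)$. The same bound is trivial if $j<C_1D$. Thus $Z_{2j}$ is empty for every larger $j$, and Algorithm 1 proves the theorem. ■

**Remark (the growth constant):** Equation (4) was used only in Equation (6). For a fixed start $b$, we may replace $\kappa$ by $\max\{F(2b-x):F(x)\le F(b)\}/F(b)$, which is always finite. So the rate holds from each start without any growth assumption.

## 4. Resisting Oracle, Contact Points, and the Lower Bound

In this section an adversary builds $U$ and $V$ as the solves arrive. It maintains a point $x$ and a slope $\phi$ such that
$$U\perp V,\qquad x-b\perp V,\qquad\phi\perp U,\qquad\langle\phi,b-x\rangle=g,\tag{9}$$
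where $g>0$ stays fixed.

### 4.1 Answering One Solve

For a subspace $E$, write $\|\zeta\|_{E,Q}=\sup\{\langle\zeta,w\rangle:w\in E,\ \|w\|_Q\le1\}$.

**Lemma 6** Suppose that Equation (9) holds and that the solve $(Q,c)$ is requested. Put $K=U+\mathbb R(x-b)$. Let $E$ be a subspace orthogonal to $V$, $\phi$, $Q(c-b)$ and $QK$. Suppose that
$$\xi\in E,\qquad\zeta\perp K,\qquad\zeta\perp\xi,\qquad\|\xi\|_Q\|\zeta\|_{E,Q}\ge2g.$$
Then there is an answer in $b+K+E$ after which Equation (9) holds for $x+\xi$, $\phi+\zeta$ and the updated $U,V$.

Proof: Translate so that $b=0$, and let $P$ be the $Q$-orthogonal projection onto $U$. The vector $\bar x=x-Px$ is nonzero, because $\langle\phi,\bar x\rangle=-g$. Scaling $Q$ changes neither the solve nor the hypotheses, so assume $\|\bar x\|_Q=1$.

Let $\hat\zeta\in E$ represent $\zeta$ on $E$ in the $Q$-inner product. Then $\|\hat\zeta\|_Q=\|\zeta\|_{E,Q}$ and $\langle\hat\zeta,\xi\rangle_Q=0$. By hypothesis, there is a real $s$ with
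$$s(1-s)=\frac{g^2}{\|\xi\|_Q^2\|\hat\zeta\|_Q^2}.$$
The vector $p=g\hat\zeta/\|\hat\zeta\|_Q^2+s\xi$ lies in $E$ and satisfies
$$\langle\zeta,p\rangle=g,\qquad\|p\|_Q^2=\langle p,\xi\rangle_Q.\tag{10}$$

Put $w=\bar x+p$. Answer with the $Q$-orthogonal projection of $c$ onto $U+\mathbb Rw$, which is
$$u=Pc+\frac{\beta\,w}{1+\|p\|_Q^2},\qquad\beta=\langle c,\bar x\rangle_Q.$$
The update adds $u$ to $U$ and $v=Q(c-u)$ to $V$. We check the four conditions of Equation (9).

First, $v\perp U+\mathbb Rw$ by construction, and $u\in K+E\subset V^\perp$. So the updated subspaces are orthogonal.

Second, $x+\xi$ is orthogonal to the old $V$, and Equation (10) gives
$$\langle v,x+\xi\rangle=\langle c-u,\bar x+\xi\rangle_Q=\beta-\beta\,\frac{1+\langle p,\xi\rangle_Q}{1+\|p\|_Q^2}=0.$$

Third, $\phi+\zeta$ is orthogonal to the old $U$, and $\langle\phi+\zeta,w\rangle=-g+g=0$. So it is orthogonal to $u$.

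Finally, $\langle\phi,\xi\rangle=\langle\zeta,x\rangle=\langle\zeta,\xi\rangle=0$, so the gap is unchanged. ■

### 4.2 Contact Points

**Lemma 7** Let $S$ be a convex body with $d(S)=d$. After a linear change of coordinates, there are points $z,z'$ and finitely supported mean-zero random vectors $X,Y$ such that:

- (a) $z'+X\in S$, and $\langle Y,w-z\rangle\le1$ for all $w\in S$;
- (b) $\|X\|^2=\|Y\|^2=d$ and $\mathbb EXX^T=\mathbb EYY^T=:\Sigma$;
- (c) the operator norm of $\Sigma$ is at most $\sqrt{2d}$.

Proof: Choose coordinates in which $S$ contains the ball of radius $d^{-1/2}$ at $z$ and lies in the ball of radius $d^{1/2}$ at $z'$. Both $S-z'$ and the polar body $(S-z)^\circ$ then lie in the ball of radius $\sqrt d$ at the origin. Let $\mathcal X$ and $\mathcal Y$ be their points of norm exactly $\sqrt d$. We claim that
$$0\in\operatorname{conv}\big(\{(xx^T,x,0):x\in\mathcal X\}\cup\{(-yy^T,0,y):y\in\mathcal Y\}\big).\tag{11}$$

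Otherwise, separation gives a symmetric matrix $H$ and vectors $p,q$ with
$$x^THx+\langle p,x\rangle<0\ \text{ on }\mathcal X,\qquad -y^THy+\langle q,y\rangle<0\ \text{ on }\mathcal Y.$$
Put $Q_s=I+sH$. Then, for small $s>0$,
$$\|x+sp/2\|^2_{Q_s}<d\ \text{ on }S-z',\qquad\frac{s\langle q,y\rangle}{2d}+\frac{\|y\|_{Q_s^{-1}}}{\sqrt d}<1\ \text{ on }(S-z)^\circ.$$
Indeed, near the contact points the derivatives in $s$ are uniformly negative, and elsewhere there is uniform slack at $s=0$. So $S$ contains a $Q_s$-ball of radius $d^{-1/2}$ and lies in one of radius less than $d^{1/2}$. This contradicts $d(S)=d$ and proves Equation (11).

Taking traces shows that each of the two sets has total weight $1/2$ in Equation (11). Normalizing the weights gives $X$ and $Y$ with mean zero that satisfy (a) and (b).

For (c), take $X$ and $Y$ independent and put $J=1-\langle Y,z'+X-z\rangle$. By (a), $J\ge0$. Also $\mathbb E[J\mid X]=1$, and $\mathbb E[J\mid Y]\le1+d$ because $\|z-z'\|\le\sqrt d$. Let $u$ be a unit eigenvector for the largest eigenvalue $\sigma$ of $\Sigma$. The Cauchy–Schwarz inequality with weight $J$ gives
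$$\sigma^2=-\mathbb E\big[J\langle u,X\rangle\langle u,Y\rangle\big]\le\sqrt{\sigma}\sqrt{(1+d)\sigma}.$$
Hence $\sigma\le\sqrt{1+d}\le\sqrt{2d}$. ■

### 4.3 Moving under Linear Constraints

Lemma 6 requires moves that lie in prescribed subspaces, which the procedure partly controls. We correct each contact point by a combination of the others. The next lemma keeps the coefficients of this correction bounded.

**Lemma 8** Let $(\Omega,\mu)$ be a finite probability space with positive weights. Let $\alpha:\Omega\to\mathbb R^r$, and let $m\ge2$ be an integer. There are a function $\theta:\Omega\to[0,1]$ and a symmetric kernel $H$ such that:

- (a) $(1-\theta(i))\,\alpha(i)=\sum_l\mu_lH(i,l)\alpha(l)$ for every $i$;
- (b) $\mathbb E\theta\le r/m$, $\ |H|\le m$, and $\sum_{i,l}\mu_i\mu_lH(i,l)^2\le r$;
- (c) the operator with kernel $H$ has norm at most $1$ on $L^2(\mu)$;
- (d) $H(i,l)=0$ whenever $\alpha(l)=0$.

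Proof: Draw $I_1,\dots,I_m$ independently from $\mu$. Let $P$ be the orthogonal projection of $\mathbb R^m$ onto the row space of the matrix with columns $\alpha(I_1),\dots,\alpha(I_m)$. Define
$$\theta(i)=\mathbb E[P_{11}\mid I_1=i],\qquad H(i,l)=(m-1)\,\mathbb E[P_{12}\mid I_1=i,\ I_2=l].$$

The identity $\alpha(I_1)=\sum_sP_{1s}\alpha(I_s)$ and exchangeability give (a). The entries of $P$ lie in $[-1,1]$, and $\operatorname{tr}P=\sum_{s,t}P_{st}^2\le r$. With exchangeability and Jensen's inequality, this gives (b).

For a function $f$ on $\Omega$, let $\mathbf f=(f(I_s))_{s\le m}$. Then
$$\tfrac1m\,\mathbb E[\mathbf f^TP\mathbf f]=\mathbb E[\theta f^2]+\langle f,Hf\rangle_{L^2(\mu)}.$$
Both the left side and $\mathbb E[\theta f^2]$ lie in $[0,\mathbb Ef^2]$, which gives (c). A zero column of the matrix produces a zero column of $P$, which gives (d). ■

**Lemma 9** Let $X$ be either random vector of Lemma 7. Let $1\le k\le10^{-6}\sqrt d$ and $\eta=6/\sqrt d$. Consider $k$ rounds of the following game.

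1. An opponent names a subspace $E$ of codimension at most $2k+2$.
2. We offer a random vector $\tilde X$ with values in $E$, defined on the probability space of $X$.
3. The opponent picks one value of $\tilde X$.

We can play so that every offer satisfies $\mathbb E\|X-\tilde X\|^2\le d/25$, and so that $\eta$ times the sum of the picked values always lies in the convex hull of the values of $X$.

Proof: Let $X$ take the value $X_i$ with probability $\mu_i>0$. Put $r=2k+3\le5k$ and $m=400r$. We maintain two functions $\omega$ and $\nu$ of $i$, starting from $\omega=1$ and $\nu=0$. The vector $\mathbb E[\omega X]$ will equal $\eta$ times the sum of the picked values, and
$$\mathbb E\omega=1,\qquad\omega\ge1-\nu,\qquad|\nu|\le1,\qquad\mathbb E\nu^2\le1/1600.\tag{12}$$
Then $\omega$ is a probability density, which proves the convex hull claim.

Step 1 (the offer): Call $i$ *free* if $|\nu(i)|\le1/2$. Let $\pi:\mathbb R^n\to\mathbb R^{r-1}$ be linear with kernel $E$. Apply Lemma 8 with $\alpha(i)=(1,\pi X_i)$ for free $i$, and $\alpha(i)=0$ otherwise. Call $i$ *admissible* if it is free and
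$$\|H(i,\cdot)\|_{L^2(\mu)}^2\le400r,\qquad|(H\nu)(i)|\le20.$$
By Markov's inequality, each of these three conditions fails with probability at most $1/400$.

For admissible $i$, put
$$\delta_i=(1-\theta(i))\,1_{\{i\}}/\mu_i-H(i,\cdot),\qquad\tilde X_i=\mathbb E[\delta_iX].$$
By Lemma 8(a) and (d), $\mathbb E\delta_i=0$ and $\tilde X_i\in E$. For all other $i$, put $\tilde X_i=0$.

For admissible $i$, we have $X_i-\tilde X_i=\theta(i)X_i+\mathbb E[H(i,\cdot)X]$. Lemma 7(c) gives $\|\mathbb E[fX]\|^2\le\sqrt{2d}\,\mathbb Ef^2$ for every function $f$. Since $r\sqrt{2d}\le d/400$, we obtain
$$\big(\mathbb E\|X-\tilde X\|^2\big)^{1/2}\le\sqrt{\frac{3d}{400}}+\sqrt{\frac{dr}m}+\sqrt{r\sqrt{2d}}\le\frac{\sqrt d}5.$$

Step 2 (the update): If the opponent picks the value $0$, we change nothing. Otherwise it picks $\tilde X_i$ for an admissible $i$. We then add $\eta\delta_i$ to $\omega$ and $\eta H(i,\cdot)$ to $\nu$.

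The first two conditions of Equation (12) are preserved. The function $\nu$ changes only at free indices, and by at most $\eta m\le1/2$, so the third is preserved. Each round increases $\mathbb E\nu^2$ by at most $40\eta+400\eta^2r$. Over $k$ rounds the total is at most $240\cdot10^{-6}+72000\cdot10^{-12}<1/1600$. ■

### 4.4 The Lower Bound

**Theorem 2** For every $F$ and $0<\epsilon\le1/(2\kappa)$,
$$N(F,\epsilon)\ge10^{-6}\sqrt{D(F,2\kappa\epsilon)}.$$

Proof: Let $S=\{F\le\ell\}$ be a $2\kappa\epsilon$-thick section whose depth $h$ is attained at $o$. Put $d=d(S)$ and $k=\lfloor10^{-6}\sqrt d\rfloor$. We show that $k$ solves do not suffice. Since all weights are allowed, the model is invariant under linear changes of coordinates. We may therefore take $z,z',X,Y$ from Lemma 7.

Step 1 (the start): The point $z'=\mathbb E[z'+X]$ lies in $S$, and $o$ is interior to $S$. So $x_0=(o+z')/2$ is interior. Move from $x_0$ in a direction along which $\ell$ is constant, until reaching a boundary point $w_0$ of $S$. Put $b=2w_0-x_0$. By Equation (4) and thickness,
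$$\epsilon F(b)\le\epsilon\kappa\max_SF\le h/2.\tag{13}$$

Using a supporting hyperplane at $w_0$, choose an affine function $\psi_0$ with $\psi_0\le0$ on $S$, $\psi_0(w_0)=0$ and $\psi_0(x_0)=-2$. Then $\psi_0(b)=2$. Equation (9) holds with
$$U=\{0\},\qquad V=\mathbb R\nabla\ell,\qquad x=x_0,\qquad\phi=\nabla\psi_0,\qquad g=4.$$

Step 2 (the answers): We run Lemma 9 for $X$ and, separately, for $Y$. When a solve $(Q,c)$ arrives, let $E$ be the largest subspace allowed in Lemma 6. Its codimension is at most $2k+2$. Obtain an offer $\tilde X$ in $E$, and pick a value $\xi_0$ of largest $Q$-norm.

Next obtain an offer $\tilde Y$ orthogonal to $K$, $\xi_0$ and $b-z$. These are at most $k+2$ conditions. Lemma 1 gives $\tau(X,Y)=d$, and its seminorm property gives
$$\tau(\tilde X,\tilde Y)\ge d-\frac d5-\frac65\cdot\frac d5\ge\frac d2.$$

Let $\hat Y\in E$ represent $\tilde Y$ on $E$ in the $Q$-inner product. Replacing $\tilde Y$ by $Q\hat Y$ changes no inner product with $\tilde X$, so by Lemma 1 it does not change $\tau$. Hence
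$$\frac d2\le\|\xi_0\|_Q\,\big(\mathbb E\|\tilde Y\|_{E,Q}^2\big)^{1/2}.$$
Pick a value $\zeta_0$ of $\tilde Y$ with $\|\xi_0\|_Q\|\zeta_0\|_{E,Q}\ge d/2$. The moves $\xi=\eta\xi_0/2$ and $\zeta=\eta\zeta_0$ satisfy $\|\xi\|_Q\|\zeta\|_{E,Q}\ge9\ge2g$. Answer the solve by Lemma 6.

Step 3 (the output): Let $\bar X$ and $\bar Y$ be $\eta$ times the sums of the picked values in the two games. By Lemmas 9 and 7(a), $z'+\bar X\in S$, and the affine function
$$\psi(w)=\psi_0(w)+\langle\bar Y,w-z\rangle-1$$
is nonpositive on $S$. Its slope is the final $\phi$, and $\psi(b)=1$. So $\psi=1$ on $b+U$, and $b+U$ misses $S$.

The answers are consistent with both $L=U$ and $L=V^\perp$. Because of the first choice, the output $\hat x$ must lie in $b+U$. Since $\nabla\ell\in V$, this gives $F(\hat x)>\ell(\hat x)=\ell(b)$.

For the second choice, $M$ contains the final point $x=\frac12(o+z'+\bar X)$. By convexity, $F(x)\le\ell(x)-h/2=\ell(b)-h/2$. So the error exceeds $h/2$, and by Equation (13) the output is not valid.

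Thus $N(F,\epsilon)\ge k+1>10^{-6}\sqrt d$. Taking the supremum over $S$ completes the proof. ■

## 5. Applications to Function Classes

### 5.1 The Suitable Classes

Let $d(F)=\sup_{t>0}d(\{F\le t\})$. For a norm, this is its Banach–Mazur distance to Euclidean space. At a fixed accuracy, the level sets control all the sections that matter.

**Lemma 10** For $0<\epsilon\le1$, we have $d(F)\le D(F,\epsilon)\le2\kappa\,d(F)/\epsilon$.

Proof: Level sets are $1$-thick, which gives the first inequality. Let $S=\{F\le\ell\}$ be $\epsilon$-thick, with depth $h$ attained at $o$. Put $t=\max_SF$, $B=\{F\le t\}$ and $G=F-\ell+h$. Then $G\ge0$, $G(o)=0$ and $S=\{G\le h\}$. For $w\in B$,
$$G(w)\le G(w)+G(2o-w)=F(w)+F(2o-w)-2F(o)\le2\kappa t.$$
By convexity, $o+\frac{\epsilon}{2\kappa}(B-o)\subset S\subset B$. This gives the second inequality. ■

**Corollary 1** Let $\mathcal F$ be a class of functions as in Section 3.1, in arbitrary dimensions, with uniformly bounded growth constants.

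- (a) $\sup_{F\in\mathcal F}N(F,\epsilon)$ is finite for every $\epsilon>0$ if and only if $\sup_{F\in\mathcal F}d(F)$ is finite.
- (b) $\sup_{F\in\mathcal F}N(F,\epsilon)$ is bounded by a polynomial in $\log(1/\epsilon)$ if and only if $\sup_{F\in\mathcal F}D(F,\epsilon)$ is.
- (c) If all sections of all members of $\mathcal F$ have uniformly bounded distortion, then $O(\log(2/\epsilon))$ solves suffice throughout $\mathcal F$.

Proof: Parts (b) and (c) follow from Theorems 1 and 2. For part (a), combine these theorems with Lemma 10. ■

### 5.2 Examples

*Well-conditioned functions.* Suppose that $Q\preceq\nabla^2F\preceq\Lambda Q$ for a fixed $Q\succ0$. Each section lies between two $Q$-balls whose radii have ratio $\sqrt\Lambda$, and $\kappa\le9\Lambda$. Theorem 1 gives $O(\sqrt\Lambda\log(2\Lambda/\epsilon))$ solves, which recovers the accelerated rate.

*Functions of group norms.* Suppose that $F$ depends only on the Euclidean norms of $m$ disjoint blocks. Examples are a squared loss with any convex penalization of group norms.

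In each block, separate the direction of the slope of $\ell$ from its orthogonal complement. The section $\{F\le\ell\}$ is invariant under orthogonal maps of these complements. It is therefore obtained by rotating a convex body of dimension at most $2m$. The John ellipsoid of that body inherits its reflection symmetries, so rotating it yields an ellipsoid. Hence $D(F,\epsilon)\le2m$, and $O(m\log(2\kappa/\epsilon))$ solves suffice, for any block sizes and with no smoothness.

*The $l_p$ loss.* With $m$ observations and an even penalization, a level set of the objective in Section 1.1 has an $l_p^m$ ball as a central slice. So $d(F)\ge m^{|1/p-1/2|}$. By Corollary 1(a), these objectives admit no dimension-free bound over all $M$ when $p\neq2$.

### 5.3 Both Exponents Are Attained

**Theorem 3**

- (a) For each $n$, there is an $F$ with $\kappa\le n+2$ such that $D(F,\epsilon)=n$ and $N(F,\epsilon)=O(\sqrt n\log(n/\epsilon))$ for all $0<\epsilon\le1$.
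- (b) For each $k\ge1$, there is a norm $F$ with $D(F,\epsilon)=O(k/\epsilon)$ and $N(F,\epsilon)>k$ for all $0<\epsilon\le1/3$.

Proof: (a) Let $F(x)=\max_{0\le i\le n}\langle v_i,x\rangle$, where the $v_i$ are the vertices of a regular simplex centered at the origin. Since $F(-x)\le nF(x)$, we have $\kappa\le n+2$. The level sets are simplices, and a simplex has distortion $n$.

To minimize $F$, minimize $t$ over $M\times\mathbb R$ with the barrier $-\sum_i\log(t-\langle v_i,x\rangle)$. The short-step barrier method reduces the barrier parameter by a constant factor in $O(\sqrt n)$ Newton steps, once it starts near the central path (Renegar, 1988; Nesterov and Nemirovskii, 1994).

The slacks $s_i=t-\langle v_i,x\rangle$ have average $t$. So the central path consists of the minimizers of $\sum_i(s_i/t_0-\log s_i)$ for $t_0>0$. At the point $(b,t_0)$ with $t_0=100n^2F(b)$, the Newton decrement is at most $(\sum_i(s_i/t_0-1)^2)^{1/2}\le1/100$. This is a valid start. Eliminating $t$ turns each Newton step into one solve, which proves the bound.

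(b) Put $m=512k^2$, and on $\mathbb R\times(\mathbb R^m)^k$ let
$$F(x)=\Big(x_0^2+\sum_{j=1}^k\|x^{(j)}\|_\infty^2\Big)^{1/2}.$$
Then $d(F)\le\sqrt m$, and Lemma 10 bounds $D(F,\epsilon)$.

Let $b$ be the first unit vector. Start Equation (9) with $U=V=\{0\}$, $x=0$, $\phi=b$ and $g=1$. At the $j$-th solve, let $E$ be the largest subspace of block $j$ allowed in Lemma 6. Then $\dim E\ge3m/4$. By induction, $K$ is supported on the first coordinate and the earlier blocks.

Let $\sigma$ be the $(m/4)$-th smallest eigenvalue of the quadratic form $Q$ restricted to $E$. The coordinate vectors $e_i$ of block $j$ satisfy
$$\sum_i\|e_i\|^2_{E,Q}=\operatorname{tr}\big((Q|_E)^{-1}\big)\ge\frac m{4\sigma}.$$
So some $i$ has $\|e_i\|_{E,Q}^2\ge1/(4\sigma)$.

There is a subspace of $E$ of dimension at least $m/2$ that is orthogonal to $e_i$ and on which $\|w\|_Q^2\ge\sigma\|w\|^2$. An extreme point $\xi_0$ of its intersection with the unit cube has at least $m/2$ coordinates equal to $\pm1$. Hence
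$$\|\xi_0\|_Q\|e_i\|_{E,Q}\ge\sqrt{m/8}=8k.$$
Apply Lemma 6 with $\xi=\xi_0/(2\sqrt k)$ and $\zeta=e_i/(2\sqrt k)$.

After $k$ solves, $F(x)\le1/2$. The slope $\phi$ has dual norm $\sqrt5/2$ and equals $1$ on $b+U$, so $F\ge2/\sqrt5$ there. As in Step 3 of Theorem 2, the error is at least $2/\sqrt5-1/2>1/3$ for a consistent $L$. ■

## 6. Discussions and Conclusion

We have shown that one geometric quantity decides whether a convex function is suitable for re-weighted least squares. Up to a square, a logarithm and a rescaling of the accuracy, the number of solves equals the distortion of the thick sections. By Theorem 3, a sharper estimate would have to use more about $F$ than this distortion.

Three questions remain open.

First, Algorithm 1 is an existence result. It uses full weight matrices, and we do not know how to compute them efficiently from a routine that rounds sections.

Second, the adversary of Theorem 2 adapts to the weights, so the proof does not cover randomized procedures. It also ranges over all affine subspaces, as in constrained minimization. Subspaces of a prescribed form may be easier.

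Third, a self-concordant barrier for the epigraph bounds the distortion of every section in terms of its parameter. We do not know whether the converse holds independently of the dimension. Theorem 1 shows that the main algorithmic consequence of such a barrier, a dimension-free linear rate, follows from round sections in any case.

## References

O. B. Ader. An affine invariant of convex regions. *Duke Mathematical Journal*, 4, 1938.

D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. In *SODA*, 2019.

P. M. Alberti. A note on the transition probability over C\*-algebras. *Letters in Mathematical Physics*, 7, 1983.

N. Bissantz, L. Dümbgen, A. Munk, and B. Stratmann. Convergence analysis of generalized iteratively reweighted least squares algorithms on convex function spaces. *SIAM Journal on Optimization*, 19, 2009.

S. Bubeck, M. B. Cohen, Y. T. Lee, and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In *STOC*, 2018.

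D. L. Burkholder. Martingale transforms. *Annals of Mathematical Statistics*, 37, 1966.

L. A. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Annals of Mathematics*, 131, 1990.

P. Christiano, J. A. Kelner, A. Madry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics*, 63, 2010.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In *ICML*, 2019.

A. Ene, T. D. Nguyen, and A. Vladu. Improved $\ell_p$ regression via iteratively reweighted least squares. arXiv:2510.01729, 2025.

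F. Grundbacher and T. Kobos. On certain extremal Banach–Mazur distances and Ader's characterization of distance ellipsoids. arXiv preprint, 2024.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv preprint, 2018.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4, 1984.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria. In *COLT*, 2025.

C. Kümmerle, C. Mayrink Verdun, and D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. In *NeurIPS*, 2021.

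C. Kümmerle, T. Masak, and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

N. S. Manoj and K. K. Patel. Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252, 2026.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 1983.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20, 1975.

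W. Prager and J. L. Synge. Approximations in elasticity based on the concept of function space. *Quarterly of Applied Mathematics*, 5, 1947.

J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 40, 1988.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011.

R. E. Stone and C. A. Tovey. The simplex and projective scaling algorithms as iteratively reweighted least squares methods. *SIAM Review*, 33, 1991.

H. Zhou and Q. Cheng. Optimization transfer and projective scaling strategy for $l_p$ loss with convex penalizations. Manuscript, Southern Illinois University Carbondale.
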